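# BOUNDS ON INDUCED ODDS RATIOS FROM RANDOM SUMMARY GRAPHS

Claude

*Autonomous unpublished manuscript*

For a density generated over a directed acyclic graph, the summary graph tells which independences are implied after marginalising and conditioning. It does not tell how large the remaining dependences can be. We treat this question for strictly positive densities of variables of any type, given a bound on the relative risk carried by each arrow. Arrows are kept at random, with probabilities determined by these bounds, and the summary graph of the result is formed. Every induced conditional odds ratio is at most the reciprocal of the probability that this random graph implies the corresponding independence. Conversely, one distribution of six-level variables satisfies all the reverse inequalities, once the probabilities of the arrows are reduced by factors that depend only on numbers of parents. For finite relative risks, we also obtain a bound computable in cubic time and the exact largest odds ratio for two nodes of a singly connected graph. A weaker bound, in total variation, holds for densities that may vanish.

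*Keywords and phrases:* Confounding, Directed acyclic graph, Graphical Markov model, Odds ratio, Partial closure, Percolation, Summary graph, Triangular system.

## 1. Introduction

A triangular system generates a joint density one variable at a time, each variable being a response to its parents in a directed acyclic graph. In a given study, the variables in a set $M$ may be ignored and those in a set $C$ held fixed. Wermuth (2011) constructed a graph on the remaining nodes, the summary graph. She showed that it gives exactly the independences then implied by the generating process, and that it can be updated under further marginalising and conditioning. Related graphs are due to Koster (2002), Richardson and Spirtes (2002) and Sadeghi (2013).

These results distinguish only between dependences that must vanish and dependences that need not. Our aim is to extend both halves of Wermuth's theorem to the size of a dependence.

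We give each arrow $j\leftarrow k$ a strength $\theta_{jk}\in[0,1]$, which limits the relative risk it may carry. For a strictly positive density $f$ with these strengths, let $\Omega_f$ be the largest odds ratio between $Y_\alpha$ and $Y_\beta$ given $Y_\gamma$ and $Y_C$. Let $S_p$ be the probability that the summary graph implies their conditional independence after the arrows have been thinned, as in Definition 3, with retention probabilities $p_{jk}$. If node $j$ has $d_j$ parents, our main result gives

$$
\frac1{S_q}\le\sup_f\Omega_f\le\frac1{S_p},\qquad p_{jk}=\min(1,8d_j\theta_{jk}),\quad q_{jk}=\frac{\theta_{jk}}{(d_j+1)(d_j+2)}. \tag{1.1}
$$

One density satisfies the lower bound for all choices of the sets at once. The factors in $p$ and $q$ do not involve the size of the graph, the state spaces, or $M$ and $C$. When all strengths equal one, the relative risks are unrestricted, and (1.1) returns the statement that the summary graph gives all implied independences and no others.

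Earlier quantitative work is of several kinds. Boerlage (1992) combined odds ratios along paths in networks of binary variables. Greenland (2003) and Ding and VanderWeele (2016) bounded biases in particular small graphs. Chan and Darwiche (2005) and Kenig (2021) gave perturbation bounds which, applied to the deletion of arrows, reflect the weakest links of a path but not the attenuation along it. For Gaussian variables, see Peña (2020) and Drton et al. (2024).

Closest to (1.1) are three kinds of percolation bound. Polyanskiy and Wu (2017), extending Evans and Schulman (1999), bound the information passed from a source along directed paths, without conditioning. Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) condition independent variables on one layer of noisy observations. Van den Berg and Maes (1994) treat undirected graphs. Applied to a moral graph, their method does not register how weakly a collision node is tied to the conditioning set. These authors use other measures of dependence, so their results are not special cases of ours. What (1.1) adds is that it holds for every directed acyclic graph and every conditioning set, and has a converse of the same form.

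Section 2 contains preliminary results. We prove the bounds in Section 3 and transfer them to summary graphs in Section 4. In Section 5, we express them in terms of paths, sharpen the constants and bound distortions due to confounding.

## 2. Notation and preliminary results

### 2.1. *Triangular systems and the strength of an arrow*

Let $G$ be a parent graph in nodes $V=(1,\dots,n)$. Thus the set $\mathrm{par}_j$ of the $d_j$ parents of $j$ lies in $\{j+1,\dots,n\}$. Each variable $Y_j$ takes values in a $\sigma$-finite measure space, and the joint density is

$$
f(y)=\prod_{j\in V}f_j(y_j\mid y_{\mathrm{par}_j}), \tag{2.1}
$$

where $f_j$ is a probability density for every value of the parents. We write

$$
r(\xi)=\frac{1+\xi}{1-\xi},\qquad r(1)=\infty,\qquad \xi\oplus\eta=\frac{\xi+\eta}{1+\xi\eta},
$$

so that $r(\xi\oplus\eta)=r(\xi)r(\eta)$.

**DEFINITION 1.** Strengths. *Given $\theta_{jk}\in[0,1]$ for each arrow $j\leftarrow k$, the class $\mathcal F(\theta)$ consists of all densities (2.1), on any state spaces, with strictly positive factors such that*

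$$
f_j(y_j\mid y_{\mathrm{par}_j})\le r(\theta_{jk})\,f_j(y_j\mid y'_{\mathrm{par}_j})
$$

*whenever the two values of the parents differ only at $k$.*

A relative risk of at most two corresponds to strength $1/3$. Strength one imposes no restriction.

Throughout, $\alpha,\beta,\gamma$ are disjoint sets of nodes, $\alpha$ and $\beta$ are nonempty, and $O$ is the union of all three. We write $f(a,b,c)$ for the marginal density of $(Y_\alpha,Y_\beta,Y_\gamma)$ and put

$$
\Omega_f(\alpha,\beta\mid\gamma)=\sup\frac{f(a,b,c)\,f(a',b',c)}{f(a,b',c)\,f(a',b,c)}.
$$

The supremum is over all arguments at which the four values are finite. It is at least one, and the value one implies $\alpha\perp\!\!\!\perp\beta\mid\gamma$.

### 2.2. *Separation and connecting trees*

A path is active given $\gamma$ if each of its collision nodes is in $\gamma$ or has a descendant there, and no other inner node is in $\gamma$. A graph *separates* $\alpha$ and $\beta$ given $\gamma$ if no active path joins them. Deleting arrows preserves separation.

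We use the following equivalent criterion of Lauritzen et al. (1990). Restrict the graph to $O$ and its ancestors, couple any two parents of a common offspring, and ignore directions. Separation holds if and only if every path from $\alpha$ to $\beta$ in this moral graph meets $\gamma$.

**DEFINITION 2.** Connecting tree. *A connecting tree consists of a path from $\alpha$ to $\beta$ and, for each of its collision nodes outside $\gamma$, a direction-preserving path from that node to $\gamma$, called a leg. The legs are disjoint and meet the path only where they start. The only nodes of $O$ in the tree are the endpoints of the path, the ends of the legs and collision nodes in $\gamma$. A node to which an arrow of the tree points is a head of the tree.*

Such subgraphs occur in the completeness proofs of Geiger and Pearl (1990) and Meek (1995).

**LEMMA 1.** *Separation fails if and only if the graph contains a connecting tree.*

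PROOF. The path of a connecting tree is active. Conversely, choose an active path, and a leg for each collision node outside $\gamma$, so that the sum of all their lengths is least. Then no inner node of the path is in $\alpha\cup\beta$, and legs meet $\gamma$ only at their ends.

Suppose the leg from $j$ first returns to the path at $l$. Replace the section between $j$ and $l$ by this part of the leg. If $l$ is now a collision node, the rest of the leg serves it. If it is another inner node, it was not a collision node before and so is outside $\gamma$. The new path is active and the sum is smaller. Hence no leg returns to the path.

If a leg meets $\alpha$ or $\beta$, its initial part can replace the corresponding end of the path. If the leg from $j$ first meets the leg from $j'$ at $l$, then $j\to\cdots\to l\leftarrow\cdots\leftarrow j'$ can replace the section between $j$ and $j'$. Both changes would reduce the sum. □

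### 2.3. *Two inequalities for ratios*

The next lemma is needed only in Section 5. Part (ii) is classical, being a form of the contraction theorem of Birkhoff (1957). The *spread* of a positive function is the ratio of its supremum to its infimum.

**LEMMA 2.** *Let $0\le\xi,\eta<1$.*

*(i) If probability densities $g,g'$ satisfy $g\le r(\xi)g'$ and $g'\le r(\xi)g$, and $\ell$ has spread at most $r(\eta)$, then $\int g\ell\le r(\xi\eta)\int g'\ell$.*

*(ii) If positive random variables $X,X'$ have spreads at most $r(\xi)^2$ and $r(\eta)^2$, then $E(XX')\le r(\xi\eta)^2E(X)E(X')$.*

PROOF. (i) Rescale so that $\ell=1+\eta\psi$ with $|\psi|\le1$, and put $s=\int g\psi$, $s'=\int g'\psi$. From $1+s\le r(\xi)(1+s')$ and $1-s'\le r(\xi)(1-s)$ we get $s-s'\le\xi\{2\pm(s+s')\}$ for both signs. Hence $s-s'\le\xi\{2+\eta(s+s')\}$, which gives the claim.

(ii) Put $A=r(\xi)$ and $B=r(\eta)$, and rescale so that $1\le X\le A^2$ and $1\le X'\le B^2$. Write $E(X)=1+(A^2-1)s$ and $E(X')=1+(B^2-1)t$, where by symmetry $0\le s\le t\le1$. The covariance is at most $(A^2-1)(B^2-1)s(1-t)$, while

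$$
E(X)E(X')\ge(1-s+A^2s)(1-s+B^2s)\ge s(1-s)(A+B)^2.
$$

The required ratio is thus at most $1+(A^2-1)(B^2-1)/(A+B)^2=r(\xi\eta)^2$. □

## 3. Thinned parent graphs and induced odds ratios

### 3.1. *Definition and main result*

**DEFINITION 3.** Thinned parent graph. *Let $U_j$, $j\in V$, be independent and uniform on $(0,1)$. The graph $G(p)$ keeps the arrow $j\leftarrow k$ of $G$ if and only if $U_j<p_{jk}$. The probability that it separates $\alpha$ and $\beta$ given $\gamma$ is $S_p(\alpha,\beta\mid\gamma)$.*

Arrows pointing to the same node share one uniform variable. This allows for interactive effects of the parents.

**PROPOSITION 1.** Two-sided bounds on induced odds ratios. *Let $G$ be any parent graph with strengths $\theta$, and let $p,q$ be as in (1.1).*

*(i) For every $f\in\mathcal F(\theta)$ and all $\alpha,\beta,\gamma$,*

$$
\Omega_f(\alpha,\beta\mid\gamma)\le1/S_p(\alpha,\beta\mid\gamma). \tag{3.1}
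$$

*(ii) There is one $f^*\in\mathcal F(\theta)$, with six levels for each variable, such that for all $\alpha,\beta,\gamma$,*

$$
\Omega_{f^*}(\alpha,\beta\mid\gamma)\ge1/S_q(\alpha,\beta\mid\gamma). \tag{3.2}
$$

*(iii) If strictly positive factors satisfy $g_j(y_j)\le f_j(y_j\mid y_{\mathrm{par}_j})\le R_jg_j(y_j)$ for measurable functions $g_j$, then (3.1) also holds with $p_{jk}=1-R_j^{-2}$.*

**EXAMPLE 1.** The constants in the upper bounds. Let $Y_i$ be a sign with $d$ independent fair signs as parents, and let $f_i=(1+\varepsilon y_i\sum_ky_k)/2$. As $\varepsilon\to0$, each arrow has strength $\theta\sim\varepsilon$. For $\alpha=\{i\}$, $\beta=\mathrm{par}_i$ and empty $\gamma$, we have $\Omega_f=r(d\varepsilon)^2$, so that $1-1/\Omega_f\sim4d\theta$. Since here $1-S_p=p$, the factor $8d_j$ cannot be replaced by one below $4d_j$. For $d=1$, part (iii) holds with equality.

### 3.2. *The upper bounds*

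We exchange parts of two copies of the system, a device used for Markov fields by van den Berg (1993). For a parent graph, the factors must be split so that nodes without observed descendants still integrate out.

Order the parents of each node $j$. A *ladder* for $f_j$ is a sequence of measurable functions

$$
0=g_{j,-1}\le g_{j0}\le\dots\le g_{jd_j}=f_j
$$

in which $g_{jt}$ depends only on $y_j$ and the first $t$ parents, and its integral over $y_j$ is constant. Given ladders, put

$$
\varphi_{jt}(y,y')=g_{jt}(y)g_{jt}(y')-g_{j,t-1}(y)g_{j,t-1}(y')\ge0.
$$

For a vector $m$ of integers $0\le m_j\le d_j$, let $G_m$ keep the arrows to each $j$ from its first $m_j$ parents. With $y_O=(a,b,c)$ and $y'_O=(a',b',c)$, define

$$
H_m(a,b,a',b',c)=\int\prod_j\varphi_{jm_j}(y,y')\,dy_{V\setminus O}\,dy'_{V\setminus O}.
$$

The sum over each $m_j$ telescopes, so that

$$
\sum_mH_m(a,b,a',b',c)=f(a,b,c)f(a',b',c). \tag{3.3}
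$$

**LEMMA 3.** Exchange of arguments. *If $G_m$ separates $\alpha$ and $\beta$ given $\gamma$, then $H_m$ is symmetric in $b$ and $b'$. The factors $f_j$ need not be strictly positive.*

PROOF. The integral of $\varphi_{jm_j}$ over $(y_j,y_j')$ is constant. Hence the nodes that are neither in $O$ nor ancestors of $O$ in $G_m$ can be integrated out, offspring first, leaving a constant.

In the moral graph of the remaining nodes, let $D$ consist of $\beta$ and all nodes reached from it without meeting $\gamma$. Then $D$ is disjoint from $\alpha$. Exchange $y_k$ and $y'_k$ for all $k\in D$.

A factor that involves no node of $D$ is unchanged. Any other factor involves only nodes of $D\cup\gamma$, because its nodes are pairwise coupled in the moral graph. Since $y_\gamma=y'_\gamma$, all its arguments are exchanged, and it is unchanged by symmetry. The exchange preserves the measure of integration and interchanges $b$ and $b'$. □

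PROOF OF PROPOSITION 1(i) AND (iii). For (i), order the parents $k_1,\dots,k_d$ of $j$ by decreasing strength, and fix a reference value for each. Let $f_j^{(t)}$ be $f_j$ with the parents after the $t$th set to their reference values. With $1/\infty=0$, put

$$
c_t=\prod_{s>t}r(\theta_{jk_s})^{-1},\qquad g_{jt}=c_tf_j^{(t)}.
$$

By Definition 1, this is a ladder. Changing the parents one at a time gives $f_j^{(t)}\ge c_tf_j$, so that $g_{jt}\ge c_t^2f_j$.

Fix $y,y'$. The numbers $\varphi_{jt}(y,y')/\{f_j(y)f_j(y')\}$ form a probability distribution in $t$. Draw the $m_j$ independently from these distributions. Then, for $t\ge1$,

$$
\Pr(m_j\ge t)=1-\frac{g_{j,t-1}(y)g_{j,t-1}(y')}{f_j(y)f_j(y')}\le1-c_{t-1}^4\le1-r(\theta_{jk_t})^{-4d}\le p_{jk_t}. \tag{3.4}
$$

The last step uses $1-x^{4d}\le4d(1-x)$ and $1-1/r(\theta)\le2\theta$.

We may generate $m_j$ as the number of $t\ge1$ with $U_j<\Pr(m_j\ge t)$. Then $G_m$ is a subgraph of $G(p)$, and so it separates with probability at least $S_p$. Multiply this inequality by $f(y)f(y')$ and integrate. With sums over the $m$ for which $G_m$ separates, Lemma 3 and (3.3) give

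$$
\begin{aligned}
S_p\,f(a,b,c)f(a',b',c)&\le\sum H_m(a,b,a',b',c)\\
&=\sum H_m(a,b',a',b,c)\le f(a,b',c)f(a',b,c).
\end{aligned}
$$

This is (3.1). For (iii), use instead the ladder with $g_{jt}=g_j$ for $0\le t<d_j$. The probability in (3.4) is then at most $1-R_j^{-2}$. □

### 3.3. *The lower bound*

Each variable will have two components. One carries dependence along a path and the other carries it down a leg. The analysis adapts the random-cluster expansion of Fortuin and Kasteleyn (1972) and a comparison argument of McDiarmid (1980).

PROOF OF PROPOSITION 1(ii). *Step 1: the density.* Let $y_j=(x_j,z_j)\in\{-1,0,1\}\times\{-1,1\}$. Under a reference law $\nu$, let the components be independent and symmetric about zero, with $\nu(x_j=0)=\delta\in(0,1)$. Attach to node $j$ the monomials

$$
x_jx_k,\qquad z_jz_k,\qquad z_jx_kx_l\qquad(k,l\in\mathrm{par}_j,\ k\ne l).
$$

There are $K_j-1$ of them, where $K_j=(d_j+1)(d_j+2)/2$. For such a monomial $s$, let $t_s$ be $1/K_j$ times the least $\theta_{jk}$ among the parents occurring in it. Define

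$$
f_j^*=\nu(y_j)\Big(1+\sum_st_s\,s\Big). \tag{3.5}
$$

Each monomial has mean zero over $y_j$, and $\sum t_s<1$. So (3.5) is a strictly positive conditional density.

A parent $k$ occurs in $d_j+1$ monomials. Their total contribution to the bracket is at most $(d_j+1)\theta_{jk}/K_j$ in absolute value. The rest of the bracket is free of $y_k$ and is at least $(d_j+2)/K_j$. Hence $f^*\in\mathcal F(\theta)$.

*Step 2: reduction to signs.* Fix $\alpha,\beta,\gamma$. For signs $a,b$, set $y_j=(a,1)$ on $\alpha$, $y_j=(b,1)$ on $\beta$ and $y_j=(0,1)$ on $\gamma$. Monomials containing some $x_l$ with $l\in\gamma$ vanish and are discarded. Let $W>0$ be the product over all nodes of the brackets in (3.5).

As $\delta\to0$, the components outside $O$ become independent fair signs under the reference law. Take $a,b$ to be independent fair signs as well, and write $E$ for expectation in this limit. Reversing $a$, $b$ and all the $x_j$ leaves $W$ unchanged. Therefore

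$$
E(W\mid a,b)\propto1+\rho\,ab,\qquad\rho=E(abW)/E(W),\qquad|\rho|<1.
$$

The odds ratio of $f^*$ at the chosen values thus tends to $r(\rho)^2$. We shall show that

$$
\rho\ge1-S_q. \tag{3.6}
$$

If $S_q=1$, then (3.2) is trivial. Otherwise (3.6) gives $r(\rho)^2>1/(1-\rho)\ge1/S_q$, and (3.2) holds for all small $\delta$. There are finitely many triples $\alpha,\beta,\gamma$, so one $\delta$ serves them all.

*Step 3: $\rho$ as a probability.* Let $\tau_j<1$ be the sum of the remaining $t_s$ at node $j$. The bracket at $j$ equals

$$
(1-\tau_j)+\sum_s2t_s\mathbf 1[s=1].
$$

Expand $W$ accordingly. Each term chooses, at every node, either nothing or one equation $s=1$. Give each such system of choices a probability proportional to the expectation of its term.

The sign vectors that solve the chosen equations form a group under multiplication. On this group, $ab$ is either identically one or has mean zero. Hence $\rho$ is the probability that the chosen equations force $ab=1$.

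One further equation either leaves the group unchanged or halves it. So, given the choices at all other nodes, choosing nothing at $j$ has relative weight $1-\tau_j$, and choosing $s$ has weight $2t_s$ or $t_s$. The conditional probability of $s$ is therefore at least

$$
t_s/(1+\tau_j)\ge t_s/2=:q_s. \tag{3.7}
$$

Note that $q_s$ is the least $q_{jk}$ among the parents occurring in $s$.

*Step 4: comparison with $G(q)$.* Assign one monomial to each head $j$ of a connecting tree:

- $z_jx_kx_l$ if $j$ is a collision node of the path, with neighbours $k,l$;
- $x_jx_k$ if $j\leftarrow k$ is any other arrow of the path;
- $z_jz_k$ if $j\leftarrow k$ lies on a leg.

None of these was discarded. In their product every component occurs twice, except $x$ at the two endpoints and $z$ at the nodes in $\gamma$. The product is thus $ab$. Hence $\rho\ge\Pr(\mathcal E)$, where $\mathcal E$ is the event that all monomials of some connecting tree are chosen.

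Reveal the choices one node at a time. The bound (3.7) also holds given only the earlier choices. So the system can be coupled to contain one in which the nodes choose independently, taking $s$ with probability $q_s$ and otherwise nothing. Passing to this system does not increase $\Pr(\mathcal E)$.

Next replace, one node at a time, the single choice at $j$ by the set of all its monomials with $q_s>U_j$. Given the other nodes, either $\mathcal E$ holds regardless of $j$, or it holds exactly when $j$ supplies a monomial from a certain set. This is because a tree uses at most one monomial at $j$. In the second case, the replacement changes the conditional probability from the sum of the $q_s$ over that set to their maximum. Again $\Pr(\mathcal E)$ does not increase.

At the end, a monomial is chosen exactly when all its arrows are in $G(q)$. By Lemma 1, $\mathcal E$ then has probability $1-S_q$. This proves (3.6). □

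### 3.4. *Densities that may vanish*

Lemma 3 also applies when the factors are bounded only from below.

**PROPOSITION 2.** A bound in total variation. *Let $f$ be any density (2.1). For each node with parents, suppose that $f_j(y_j\mid y_{\mathrm{par}_j})\ge g_j(y_j)\ge0$ with $\int g_j=1-\pi_j$. Then the total variation distance between $f(a,b,c)$ and $f(a\mid c)f(b\mid c)f(c)$ is at most*

$$
\sum_T\ \prod_{j\text{ a head of }T}2\sqrt{\pi_j},
$$

*where the sum is over all connecting trees.*

PROOF. Declare each node with parents open with probability $\pi_j$, independently. Draw $Y_j$ from $(f_j-g_j)/\pi_j$ if it is open and from $g_j/(1-\pi_j)$ if not. This generates $f$. Let $A$ be the set of open nodes.

Take two copies $(Y,A)$ and $(Y',A')$ that share $Y_\gamma$ and are conditionally independent given it. The two laws to be compared are those of $(Y_\alpha,Y_\beta,Y_\gamma)$ and $(Y_\alpha,Y'_\beta,Y_\gamma)$.

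Use the ladders with $g_{jt}=g_j$ for $0\le t<d_j$. On the event that $A\cup A'$ is a given set, the density of $(Y_\alpha,Y_\beta,Y'_\alpha,Y'_\beta,Y_\gamma)$ is $H_m/f(c)$, where $m_j=d_j$ on that set and $m_j=0$ elsewhere. By Lemmas 1 and 3, the distance is therefore at most the probability that $A\cup A'$ contains the set $J$ of heads of some connecting tree. For fixed $J$, this probability is at most

$$
\sum_{I\subseteq J}\min\Big(\prod_{j\in I}\pi_j,\prod_{j\in J\setminus I}\pi_j\Big)\le\prod_{j\in J}2\sqrt{\pi_j}.\qquad\square
$$

**EXAMPLE 2.** The square root is needed. In $1\leftarrow2\leftarrow4$, $1\leftarrow3\leftarrow5$, let $Y_4,Y_5$ be fair zero-one variables. Let $Y_2,Y_3$ independently copy their parents with probability $\pi$ and otherwise be zero, and let $Y_1=\max(Y_2,Y_3)$. The product of the $\pi_j$ is $\pi^2$. The event $Y_1=1$ has probability asymptotic to $\pi$ as $\pi\to0$. Given this event, each of $Y_4,Y_5$ is zero with probability near $1/4$, but they are never both zero. For $4$ and $5$ given $1$, the distance is thus at least $\{1+o(1)\}\pi/16$.

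## 4. Generating a random summary graph from a random summary graph

Let $M,C$ be disjoint subsets of $V$, and let $N$ consist of the other nodes. We use two properties of the summary graph in $N$, due to Wermuth (2011); see also Sadeghi (2013).

First, for $\alpha,\beta,\gamma\subseteq N$, it implies $\alpha\perp\!\!\!\perp\beta\mid\gamma\cup C$ exactly when the parent graph separates $\alpha$ and $\beta$ given $\gamma\cup C$. Second, marginalising and conditioning in the summary graph gives the summary graph of the parent graph for the enlarged sets.

**DEFINITION 4.** Random summary graph. *The graph $G^N_{\rm sum}(p)$ is the summary graph obtained from $G(p)$ by marginalising over $M$ and conditioning on $C$.*

**COROLLARY 1.** Bounds from random summary graphs. *Let $p,q$ be as in (1.1) and $f^*$ as in Proposition 1. For $\alpha,\beta,\gamma\subseteq N$, let $\mathcal I$ denote the statement $\alpha\perp\!\!\!\perp\beta\mid\gamma\cup C$. Then, for every $f\in\mathcal F(\theta)$,*

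$$
\Omega_f(\alpha,\beta\mid\gamma\cup C)\le\frac1{\Pr\{G^N_{\rm sum}(p)\text{ implies }\mathcal I\}},\qquad
\Omega_{f^*}(\alpha,\beta\mid\gamma\cup C)\ge\frac1{\Pr\{G^N_{\rm sum}(q)\text{ implies }\mathcal I\}}.
$$

*After further marginalising and conditioning, the law of the new random summary graph is determined by the law of the old one.*

PROOF. Apply the two properties to each realisation of the thinned graph, and use Proposition 1. □

This completes the proof of (1.1). Once the two laws on graphs in $N$ are known, the bounds require no further reference to the nodes of $M$ and $C$.

**EXAMPLE 3.** The probabilities of single edges do not suffice. Compare $i\to l\leftarrow k$, $l\to j$ with $i\to l\to j\leftarrow l'\leftarrow k$, where $l,l'$ are marginalised. Give strength one to arrows pointing to $j$ and strength $\varepsilon$ to the others. Both summary graphs are $i\to j\leftarrow k$, and after thinning each arrow is present with probability of order $\varepsilon$. But the two arrows are present together with probability of order $\varepsilon$ in the first case and $\varepsilon^2$ in the second. By Corollary 1, these are also the orders of the largest possible value of $\log\Omega_f(i,k\mid j)$.

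## 5. Path interpretations of the bounds

### 5.1. *The order of an induced dependence*

For each head of a connecting tree $T$, take the least strength among the arrows of $T$ that point to it. Let $w(T)$ be the product of these numbers.

**COROLLARY 2.** *For $f\in\mathcal F(\theta)$, and with products over the heads of $T$,*

$$
1-\frac1{\Omega_f}\le\sum_Tw(T)\prod_j8d_j,\qquad
1-\frac1{\Omega_{f^*}}\ge\max_T\frac{w(T)}{\prod_j(d_j+1)(d_j+2)}.
$$

*Hence $\sup_f(1-1/\Omega_f)$ agrees with $\max_Tw(T)$ up to factors that depend only on $G$. An empty maximum is zero.*

PROOF. A tree lies in $G(p)$ with probability equal to the product, over its heads, of the least $p_{jk}$ of its arrows. The same holds for $q$. Now use Lemma 1 and Proposition 1. □

Thus the two arrows at a collision node count once, with the weaker strength. Every other arrow of the tree, including those on legs, contributes its own strength.

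### 5.2. *A weighted form of partial closure*

Partial closure, as used by Wermuth (2011), inserts an edge for each of certain two-edge paths. The following numerical version avoids the factors $8d_j$.

Put $\theta_{js}=0$ when $s$ is not a parent of $j$. Start with a symmetric matrix $B=0$ and a vector $h=0$, and visit $j=1,\dots,n$ in turn. Let $s\ne t$ run over the nodes other than $j$ that have not been removed, each unordered pair being updated once. If $j\in O$, set

$$
B_{js}:=B_{js}\oplus\theta_{js},\qquad B_{st}:=B_{st}\oplus\min(\theta_{js},\theta_{jt}),\qquad h_s:=h_s\oplus\theta_{js}.
$$

If $j\notin O$, set

$$
\begin{aligned}
B_{st}&:=B_{st}\oplus\min(\theta_{js},\theta_{jt})h_j\oplus\theta_{js}B_{jt}\oplus B_{sj}\theta_{jt}\oplus B_{sj}B_{jt},\\
h_s&:=h_s\oplus\theta_{js}h_j,
\end{aligned} \tag{5.1}
$$

and remove $j$. The whole procedure takes $O(n^3)$ arithmetic operations.

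**PROPOSITION 3.** A bound by weighted closure. *If all strengths are below one, then every $f\in\mathcal F(\theta)$ satisfies, with the final matrix $B$,*

$$
\Omega_f(\alpha,\beta\mid\gamma)\le\prod_{i\in\alpha,\,k\in\beta}r(B_{ik})^2.
$$

PROOF. Let $L$ be the product of the factors of the visited nodes, integrated over the removed ones. We show by induction that, whatever the other arguments,

(a) $L$ has spread at most $r(h_s)$ in each unvisited variable $y_s$;

(b) each odds ratio of $L$ in two remaining variables $y_s,y_t$ is at most $r(B_{st})^2$.

By (a), all integrals below are finite.

If $j\in O$, then $L$ is multiplied by $f_j$. This factor has spread at most $r(\theta_{js})$ in $y_s$, so its odds ratios involving $y_s$ are at most $r(\theta_{js})^2$. Both claims follow.

If $j\notin O$, then $L$ becomes $\int f_jL\,dy_j$. For (a), change $y_s$ first in $L$ and then in $f_j$, and use Lemma 2(i).

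For (b), label two values of each of $y_s,y_t$ by $0,1$, and denote the resulting functions of $y_j$ by $f_{00},\dots,f_{11}$ and $L_{00},\dots,L_{11}$. Put $\ell=L_{00}$, $u=L_{10}/\ell$ and $v=L_{01}/\ell$. Their spreads are at most $r(h_j)$, $r(B_{sj})^2$ and $r(B_{jt})^2$. Also $L_{11}\le r(B_{st})^2\ell uv$. The new odds ratio is therefore at most $r(B_{st})^2$ times the odds ratio of the four corners of

$$
\begin{pmatrix}
\int f_{00}\ell&\int f_{01}\ell&\int f_{01}\ell v\\
\int f_{10}\ell&\int f_{11}\ell&\int f_{11}\ell v\\
\int f_{10}\ell u&\int f_{11}\ell u&\int f_{11}\ell uv
\end{pmatrix}.
$$

The latter is the product of the odds ratios of the four adjacent $2\times2$ blocks. By Lemma 2(i), the upper left block contributes at most $r\{\min(\theta_{js},\theta_{jt})h_j\}^2$.

For the other blocks, apply Lemma 2(ii) to the pairs $(f_{11}/f_{01},v)$, $(u,f_{11}/f_{10})$ and $(u,v)$. In each case the probability density is proportional to the upper left integrand of the block. This gives the last three terms for $B_{st}$ in (5.1).

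At the end, $L$ is the density of $Y_O$. Changing one coordinate at a time writes an odds ratio between $Y_\alpha$ and $Y_\beta$ as a product of odds ratios, one for each pair $i,k$. □

A graph is singly connected if any two nodes are joined by at most one path. For such a graph, define $e_j=1$ if $j\in\gamma$. Otherwise let $e_j$ be the $\oplus$-sum of $\theta_{lj}e_l$ over the offspring $l$ of $j$, an empty sum being zero.

**COROLLARY 3.** Exact values for singly connected graphs. *Let $G$ be singly connected with all strengths below one, and let $i,k\notin\gamma$ be joined by a path active given $\gamma$. Form the product $w$ of*

- *$\min(\theta_{jl},\theta_{jl'})e_j$ for each configuration $l\to j\leftarrow l'$ of the path, and*
- *$\theta_{jl}$ for each other arrow $j\leftarrow l$ of the path.*

*Then the maximum of $\Omega_f(i,k\mid\gamma)$ over $\mathcal F(\theta)$ is $r(w)^2$.*

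PROOF. Fix $y_\gamma$. Call the path together with all descendants of its nodes the core. Any branch outside the core is attached to it by one arrow, pointing to a core node $j$. Integrating out this branch replaces $f_j$ by a constant multiple of a mixture over that parent, and mixing does not increase strengths. Other components of $G$ contribute constants. So we may assume that $G$ is its core, in which each node off the path has one parent.

In the recursion, entries of $B$ with an index in $\gamma$ never affect the other entries. Among those others, $B_{st}$ can be nonzero only if $s,t$ are consecutive among the remaining path nodes outside $\gamma$. Removing a path node thus multiplies the contributions of its two sides. A collision node $j\notin\gamma$ has $h_j=e_j$ when visited and contributes the stated factor, as does a collision node in $\gamma$. Hence $B_{ik}=w$, and Proposition 3 gives the upper bound.

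For equality, let all variables be signs. At collision nodes take $f_j=\{1+\min(\theta_{jl},\theta_{jl'})y_jy_ly_{l'}\}/2$. For the other arrows of the path, and for arrows on direction-preserving paths from collision nodes, take $f_j=(1+\theta_{jl}y_jy_l)/2$. Let all other factors be $1/2$.

Set all variables in $\gamma$ to one. The descendants of a collision node $j\notin\gamma$ then contribute a factor proportional to $1+e_jy_j$. Summing over the path leaves a density proportional to $1+wy_iy_k$. □

### 5.3. *Distortions of a generating dependence*

Let $i\leftarrow k$ be an arrow, and let $\gamma$ contain neither $i$, nor $k$, nor any descendant of $i$. The generating dependence of $Y_i$ on $Y_k$, averaged over the other parents with weights that do not depend on the value $x$ of $Y_k$, is

$$
\bar f(y_i\mid x,c)=E\{f_i(y_i\mid x,Y_{\mathrm{par}_i\setminus k})\mid Y_\gamma=c\}.
$$

Direct or indirect confounding can make the observed conditional density differ from $\bar f$.

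**COROLLARY 4.** Size of distortions. *Let $\Omega^-$ be an upper bound on the odds ratio of $i,k$ given $\gamma$, valid for all strictly positive densities with strengths $\theta$ over $G$ without the arrow $i\leftarrow k$. Then, for $f\in\mathcal F(\theta)$ and wherever the densities involved are finite,*

$$
1/\Omega^-\le f(y_i\mid x,c)/\bar f(y_i\mid x,c)\le\Omega^-.
$$

PROOF. Fix $x$ and replace $y_k$ by $x$ in the factor $f_i$ only. The resulting density $f^x$ is generated over the smaller graph and has the given strengths. It satisfies $f^x(y_i\mid x,c)=f(y_i\mid x,c)$ and $f^x(y_i\mid c)=\bar f(y_i\mid x,c)$. Integrate the upper and lower bounds for its odds ratios over $a'$ and $b'$. This shows that $f^x(a\mid b,c)/f^x(a\mid c)$ lies between $1/\Omega^-$ and $\Omega^-$. □

**EXAMPLE 4.** Indirect confounding. Let $i\leftarrow k$ be accompanied by the path $i\leftarrow l\to j\leftarrow k$, with $l$ marginalised and all relative risks at most two. With $\gamma=\{j\}$, Corollary 3 gives $\Omega^-=r(1/9)^2<1.57$. If one conditions instead on a single further offspring of $j$, it gives $\Omega^-=r(1/27)^2<1.16$. Neither bound depends on the types of the variables.

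## 6. Discussion

A summary graph records which dependences can be induced by marginalising and conditioning. For strictly positive densities with given strengths, its distribution under thinning also governs how large they can be. When the numbers of parents are bounded, the upper and lower bounds differ only by a bounded rescaling of the strengths, however large the generating system is.

The results have three limitations. First, the lower bound concerns a worst case, and in a particular density the contributions of different paths may cancel. Second, strengths and odds ratios are suprema. An arrow with a nonzero coefficient in a Gaussian system has strength one, so that Proposition 1 ascribes no attenuation to it. Third, we have not found the best dependence on the number of parents. By Example 1, the factor in $p$ is within two of the best possible, but the quadratic factor in $q$ may be improvable.
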